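# When Do PAC-Bayesian Slices Collapse a Generator?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Sliced-Wasserstein distances serve as training losses for generative models, with the slices refitted on each minibatch. PAC-Bayesian theory tells how well such slices generalize, but not which generator they reward. We study this question for the PAC-SW objective of order 2, minimized over *all* generators. Let $n$ be the batch size and $\lambda$ the inverse temperature, and let the data have unit average variance per coordinate. We prove that: i) for every data law whose batches are nearly orthogonal, optimal generators asymptotically keep exactly the fraction $\min\{1,(n/(2\lambda)-1)_+\}$ of the variance; ii) for Gaussian data, white or with a non-flat spectrum, collapse starts at the same threshold $\lambda=n/4$ for every fixed ratio of dimension to batch size, however small; iii) for Gaussian data, slices fitted on an earlier batch do not have this effect.

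## 1. Introduction

The Sliced-Wasserstein distance (SW) compares two probability measures through their one-dimensional projections (Rabin et al., 2012). Its adaptive versions choose the directions from the data (Deshpande et al., 2019; Nguyen et al., 2021; Nguyen & Ho, 2023). Ohana, Nadjahi, Rakotomamonjy and Ralaivola (2023) proved PAC-Bayesian bounds for these distances and derived from them a procedure, PAC-SW, which maximizes the empirical distance minus a Kullback-Leibler penalty of weight $1/\lambda$. They also trained generators with it, refitting the slices either on every batch or only occasionally.

Their bounds concern a fixed pair of measures. During training, one of the two measures is optimized, and it can lower the loss by making the slices less able to overfit. We therefore ask: *for which $\lambda$ is the data law the best generator for PAC-SW, and what replaces it otherwise?*

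It is known that minibatch transport losses can have the wrong minimizer. Bellemare et al. (2017) showed this for Bernoulli laws, and Stanczuk et al. (2021) observed that a point mass can beat the data law for the batch Wasserstein distance in high dimension; see also Fatras et al. (2020). Bińkowski et al. (2018) and Debes & Tuytelaars (2026) showed that optimizing a critic or a direction biases gradients. On the side of overfitting, Montanari & Zhou (2022) computed the largest distance between a projected Gaussian sample and its law. To our knowledge, no earlier work locates a temperature threshold or identifies the optimal generators for a penalized adaptive SW.

Section 2 defines the loss. Section 3 gives *i)* the exact collapse law when the dimension dominates the batch size and *ii)* the exact threshold when the two are proportional. Section 4 draws *iii)* the consequences for tuning $\lambda$ and reusing slices. All proofs are in the appendix.

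**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\sigma$ for the uniform law on $\mathbb S^{d-1}$ and $\gamma$ for a standard Gaussian law. The empirical measure of $n$ independent samples from $\mu$ is $\mu_n$, and $\theta^*_\sharp\mu$ is the image of $\mu$ under $\langle\theta,\cdot\rangle$. Limits are taken as $n\to\infty$; the dimension and the measures may depend on $n$. Constants $C$ do not, and may change from line to line.

## 2. Background

### 2.1. Adaptive Sliced-Wasserstein Distances

For a distribution of slices $\rho$ on $\mathbb S^{d-1}$, set
$$\mathrm{SW}_2^2(\mu,\nu;\rho)=\int \mathrm W_2^2(\theta^*_\sharp\mu,\theta^*_\sharp\nu)\,\mathrm d\rho(\theta).$$
PAC-SW with the uniform prior maximizes $\mathrm{SW}_2^2(\mu_n,\nu_n;\rho)-\mathrm{KL}(\rho\|\sigma)/\lambda$ over $\rho$.

### 2.2. The Training Loss

Let $\nu$ be the data law. A *generator* is any law $\mu$ on $\mathbb R^d$ with a finite second moment. For independent batches, its loss is
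$$
\begin{aligned}
L(\mu)&=\mathbb E\sup_\rho\Big\{\mathrm{SW}_2^2(\mu_n,\nu_n;\rho)-\frac{\mathrm{KL}(\rho\|\sigma)}\lambda\Big\}\\
&=\frac1\lambda\,\mathbb E\log\int e^{\lambda \mathrm W_2^2(\theta^*_\sharp\mu_n,\theta^*_\sharp\nu_n)}\,\mathrm d\sigma(\theta),
\end{aligned}\tag{1}
$$
by the Donsker-Varadhan formula. Fitting $\rho$ on the current batch, freezing it, and differentiating $\mathrm{SW}_2^2$ with respect to the generated points gives a stochastic gradient of (1).

Throughout, $\nu$ is centered and its covariance satisfies $\operatorname{tr}\Sigma=d$. We take $\lambda=\beta n$ with $\beta\in(0,\infty)$ fixed. For data on another scale, the results hold with $\beta=\lambda\operatorname{tr}\Sigma/(nd)$.

**Definition 1.** The *retained variance* of a generator is $v(\mu)=\operatorname{tr}\operatorname{Cov}(\mu)/d$. A sequence of generators is *minimizing* if $L(\mu)\le\inf L+o(1)$, the infimum being over all generators.

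## 3. Collapse Thresholds for PAC-SW

### 3.1. A Generic Lower Bound

Let $J(b)=b-1-\log b$ for $b\ge1$ and $J(b)=0$ for $b\le 1$. Define
$$\ell(v)=\frac{J(2\beta(1+v))}{2\beta}=\max_{0\le z<1}\Big\{(1+v)z+\frac{\log(1-z)}{2\beta}\Big\}.\tag{2}$$

**Proposition 1.** *Every generator satisfies $L(\mu)\ge(\sqrt{v(\mu)}-1)^2$. Moreover, let $\bar v(\mu)=v(\mu)+\frac nd|\int y\,\mathrm d\mu|^2$. If $d\to\infty$ and $\liminf\bar v(\mu)\ge u\ge0$, then $\liminf\frac nd L(\mu)\ge\ell(u)$.*

**Discussion.** The two batch means lie at expected squared distance $(1+\bar v)d/n$, even when $\mu=\nu$. Aligning the slices with their difference is worth its KL cost exactly when $2\beta(1+\bar v)>1$. A correctly centered generator can reduce this term only by losing variance. It then pays for a mismatch with the data, which the slices also amplify. The next two theorems decide this trade-off.

### 3.2. Application to Nearly Orthogonal Batches

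**Assumption 1.** We have $n\|\Sigma\|=o(d)$. Moreover, if $Z$ has $2n$ independent rows with law $\nu$, then for every $\eta>0$,
$$\mathbb E\big(\|ZZ^\top/d-I\|-\eta\big)_+=o(n/d).$$

For instance, let $\nu$ be the law of $\Sigma^{1/2}\xi$, where $\xi$ has independent, standardized, uniformly sub-Gaussian coordinates. The Hanson-Wright inequality and a net bound the probability that $\|ZZ^\top/d-I\|>t$ by $2\cdot9^{2n}\exp(-\min(t,t^2)d/(C\|\Sigma\|))$. So Assumption 1 holds when $(n+\log d)\|\Sigma\|=o(d)$.

For $\beta<1/2$ and $0\le v\le1$, put
$$\Lambda(v)=-\frac1\beta\log\Big(\sqrt{(1-2\beta)(1-2\beta v)}+2\beta\sqrt v\Big).$$
This function is continuous and strictly decreasing, and $\Lambda(1)=0$.

**Theorem 1.** *Under Assumption 1, every minimizing sequence satisfies*
$$v(\mu)\longrightarrow v_\star=\min\Big\{1,\Big(\frac1{2\beta}-1\Big)_+\Big\}.$$
*If $\beta<1/2$, then $\inf L\to\Lambda(v_\star)$. If $\beta\ge1/2$, then $\frac nd\inf L\to\ell(0)$. The data law has $L(\nu)\to0$ for $\beta<1/4$ and $L(\nu)\to\infty$ for $\beta>1/4$.*

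| | $\beta<1/4$ | $1/4<\beta<1/2$ | $\beta>1/2$ |
|---|---|---|---|
| Retained variance | $1$ | $\frac1{2\beta}-1$ | $0$ |
| Minimal loss | $0$ | $-\frac1{2\beta}\log\big(8\beta(1-2\beta)\big)$ | $\sim\ell(0)\,d/n$ |

*Table 1. The three regimes. They do not depend on the data law.*

The theorem follows from Proposition 1 and two matching bounds.

**Proposition 2.** *Let Assumption 1 hold and $\beta<1/2$. If $\frac1d\int|y|^2\mathrm d\mu\to v\le1$, then $\liminf L(\mu)\ge\Lambda(v)$.*

**Proposition 3.** *Let Assumption 1 hold. If $0<v\le1$, $2\beta(1+v)<1$, and $\mu$ is the law of $\sqrt v\,x$ with $x\sim\nu$, then $\limsup L(\mu)\le\Lambda(v)$. For every $\beta$, $\limsup\frac ndL(\delta_0)\le\ell(0)$.*

### 3.3. Application to Gaussian Measures in Proportional Dimension

One might expect the threshold to move, or disappear, when the batch is much larger than the dimension. It does neither.

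**Theorem 2.** *Let $d/n\to\alpha\in(0,\infty)$ and $\nu=\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le C$. Then $L(\nu)\to\alpha\ell(1)$.*

*(a) If $\beta\le1/4$, then $\nu$ is minimizing, and every minimizing sequence has $v(\mu)\to1$.*

*(b) Let $\beta>1/4$. Assume either that $\Sigma=I$, or that the limits $m_k=\lim\operatorname{tr}\Sigma^k/d$ exist for $k=2,3$ and satisfy $m_3>m_2^2$. Then $\limsup\inf L<\alpha\ell(1)$, and there is $v_1<1$ such that every minimizing sequence has $\limsup v(\mu)\le v_1$.*

The Cauchy-Schwarz inequality always gives $m_3\ge m_2^2$. Strict inequality says that the nonzero spectrum is not asymptotically flat.

By Proposition 1, the gain from shrinking is at best $\alpha\{\ell(1)-\ell(v)\}$, which is linear in $1-v$. The main step is to show that this gain is attained at a cost that is only quadratic.

**Proposition 4.** *In the setting of Theorem 2(b), for every $v<1$ close enough to $1$, there are Gaussian generators with $v(\mu)\to v$ and*
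$$\limsup L(\mu)\le\alpha\ell(v)+C(1-v)^2,$$
*where $C$ does not depend on $v$. If $\Sigma=I$, then for all $v\in(0,1]$ with $2\beta(1+v)>1$,*
$$\limsup L\big(\mathcal N(0,vI)\big)\le\alpha\ell(v)+\frac{\beta(1-v^2)^2}{2v}.\tag{3}$$

**Discussion.** A comparison in the manner of Gordon (1985), the tool used by Montanari & Zhou (2022), bounds the cost by a term of order $\sqrt\alpha(1-v)$. For small $\alpha$ this exceeds the gain. When the spectrum is not flat, we cancel that term by shrinking the weak principal components and inflating the strong ones.

For white data this cancellation is unavailable, and we treat (1) as the free energy of a spherical perceptron. Recent work on such free energies (OpenAI, 2026; Camilli et al., 2026) concerns sums of single-sample potentials. Our energy couples two samples through sorting, and we bound it directly with the orthogonal replicas of Subag (2018) and the transport inequality of Talagrand (1996).

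## 4. Consequences for Training

**Tuning $\lambda$.** In the original units, collapse begins at
$$\lambda_c=\frac{nd}{4\operatorname{tr}\Sigma}.$$
Since $L$ is nondecreasing in $\lambda$, the choices $\lambda=n^a$ with $a<1$ discussed by Ohana et al. are asymptotically safe for standardized data in both of our settings.

**Parametric slices.** The proof of Proposition 1 uses only uniform and von Mises-Fisher slices, and restricting the supremum in (1) preserves every upper bound on $L$. So for any family of slices containing these distributions, Theorem 2 remains true, and Theorem 1 still gives $\limsup v(\mu)\le v_\star$.

**Reusing slices.** Ohana et al. reuse slices over several batches to save time. This also has a statistical benefit. Given the past, a reused $\rho$ is fixed, and the loss becomes $L_\rho(\mu)=\mathbb E\,\mathrm{SW}_2^2(\mu_n,\nu_n;\rho)$. Let $e_n$ be the expected $\mathrm W_2^2$ between two independent $n$-samples of $\mathcal N(0,1)$. Then $e_n=O(\log\log n/n)$ (Bobkov & Ledoux, 2019).

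**Proposition 5.** *Let $\nu=\mathcal N(0,\Sigma)$. For all $n$, $d$ and $\rho$, the law $\mathcal N(0,(1-e_n/2)^2\Sigma)$ minimizes $L_\rho$ among Gaussian generators. Any generator with $L_\rho(\mu)\le L_\rho(\nu)$ has $\mathrm{SW}_2^2(\mu,\nu;\rho)\le\|\Sigma\|e_n$.*

## 5. Conclusion

Refitting PAC-Bayesian slices on each batch preserves the variance of the data up to a sharp temperature threshold and removes a fixed share of it beyond. Under Assumption 1 we obtained that share exactly, for all data laws. In proportional dimension we obtained the threshold for Gaussian data, but not the optimal variance. That value, non-Gaussian data in proportional dimension, and orders $p\ne2$ remain open.

## References

- Bellemare, M. G., et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.
- Bińkowski, M., Sutherland, D. J., Arbel, M., Gretton, A. Demystifying MMD GANs. ICLR, 2018.
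- Bobkov, S., Ledoux, M. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 2019.
- Camilli, F., Contucci, P., Gerace, F., Mingione, E. Free energy of single-layer neural networks. arXiv:2612.04281, 2026.
- Debes, B., Tuytelaars, T. Multivariate distributional reinforcement learning using sliced divergences. arXiv:2605.31222, 2026.
- Deshpande, I., et al. Max-sliced Wasserstein distance and its use for GANs. CVPR, 2019.
- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
- Fatras, K., Zine, Y., Flamary, R., Gribonval, R., Courty, N. Learning with minibatch Wasserstein. AISTATS, 2020.
- Gelbrich, M. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.*, 1990.
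- Gordon, Y. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- Montanari, A., Zhou, K. Overparametrized linear dimensionality reductions. arXiv:2206.06526, 2022.
- Nguyen, K., Ho, N. Energy-based sliced Wasserstein distance. arXiv:2304.13586, 2023.
- Nguyen, K., Ho, N., Pham, T., Bui, H. Distributional sliced-Wasserstein and applications to generative modeling. ICLR, 2021.
- Ohana, R., Nadjahi, K., Rakotomamonjy, A., Ralaivola, L. Shedding a PAC-Bayesian light on adaptive Sliced-Wasserstein distances. ICML, 2023. arXiv:2206.03230.
- OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.
- Rabin, J., Peyré, G., Delon, J., Bernot, M. Wasserstein barycenter and its application to texture mixing. SSVM, 2012.
- Stanczuk, J., Etmann, C., Kreusser, L. M., Schönlieb, C.-B. Wasserstein GANs work because they fail. arXiv:2103.01678, 2021.
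- Subag, E. Free energy landscapes in spherical spin glasses. arXiv:1804.10576, 2018.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

## A1. Preliminaries

We use Gaussian and spherical concentration, the Gaussian Poincaré inequality, and Talagrand's inequality $\mathrm W_2^2(Q,\gamma)\le2\,\mathrm{KL}(Q\|\gamma)$. Laplace's method for the Beta law gives, for $1\le k=o(d)$ and $b\ge0$,
$$\frac2d\log\int\exp\Big(\frac{bd}2\sum_{i\le k}\theta_i^2\Big)\mathrm d\sigma\longrightarrow J(b).\tag{A1}$$

### A1.1. Sorted Vectors

For $x,y\in\mathbb R^n$, let $D(x,y)=\min_\pi|x-\pi y|$, where $\pi$ ranges over permutations. This pseudometric equals the distance between the sorted vectors. If $X$ and $Y$ are the $n\times d$ matrices of data and generated points, then
$$\lambda \mathrm W_2^2(\theta^*_\sharp\mu_n,\theta^*_\sharp\nu_n)=\beta D(X\theta,Y\theta)^2.$$
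Independent standard Gaussian vectors satisfy $\mathbb ED(g,g')^2=ne_n=o(n)$. Hence we can fix $\zeta\in\mathbb R^n$ with $|\zeta|^2=n$ and $\mathbb ED(g,\zeta)^2=o(n)$.

Given $v\in(0,1]$, define, for $y=(y_1,y_2)\in\mathbb R^n\times\mathbb R^n$,
$$b=2\beta(1+v),\qquad H(y)=\beta D(y_1,\sqrt v\,y_2)^2.$$
The function $\sqrt H$ is $\sqrt{b/2}$-Lipschitz and vanishes at $0$. For $s\in(0,1]$, $t\in(0,1/b]$ and $j=1,2$, put
$$a_1=2\beta(1-s),\quad a_2=-\frac{2\beta v(1-s)}s,\quad\kappa_j(t)=\frac1{1-a_jt},\quad T_j=\frac{\kappa_j(1/b)}b.$$
The next lemma keeps the remainder in a second-moment bound of the type used by Gelbrich (1990).

**Lemma A1.** *Let $R(y)=\beta D(\sqrt s\,y_1,\sqrt{v/s}\,y_2)^2$ and $x=(1-s)/(v+s)$.*

*(i) $H(y)=\frac12\sum_ja_j|y_j|^2+R(y)$.*

*(ii) $\kappa_1(1/b)=1+x$ and $\kappa_2(1/b)=1-vx$. Each $t\kappa_j(t)$ is positive and strictly increasing, and $2\beta(sT_1+vT_2/s)=1$.*

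*(iii) $\sqrt{R(y+f)}\le\sqrt{R(y)}+\big(\sum_j|f_j|^2/(2T_j)\big)^{1/2}$ for all $y,f$.*

*Proof.* For (i), sort $y_1$ and $y_2$ and expand: $H$ and $R$ have the same cross term. For (ii), compute $\kappa_1(1/b)=(1+v)/(v+s)$, $\kappa_2(1/b)=s\kappa_1(1/b)$ and $(t\kappa_j)'=\kappa_j^2$. For (iii), the increment of $\sqrt R$ is at most $\sqrt\beta(\sqrt s|f_1|+\sqrt{v/s}|f_2|)$. Apply the Cauchy-Schwarz inequality and (ii). ∎

### A1.2. Gaussian Tools

**Lemma A2.** *Let $Z$ be a $2n\times d$ standard Gaussian matrix with $d=O(n)$, and fix $b>0$. Let $U_\theta(Z)$ and $V_\theta(Z)$ be locally Lipschitz in $Z$. Assume that, uniformly in $\theta$,*
$$|U_\theta|\le C\|Z\|^2,\qquad |V_\theta|+|\nabla_ZU_\theta|\le C\|Z\|,\qquad|\nabla_ZV_\theta|\le C.$$
*Then*
$$\mathbb E\log\int e^{U+bV^2/2}\mathrm d\sigma\le\max_{|c|\le C\sqrt n}\Big\{\mathbb E\log\int e^{U+cV}\mathrm d\sigma-\frac{c^2}{2b}\Big\}+o(n).$$
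*If $V\ge0$, only $c\ge0$ is needed. Each logarithm on the right has variance $O(n)$.*

*Proof.* The variance bound is the Poincaré inequality. If $c$ is the integer nearest to $bV$, then $bV^2/2\le cV-c^2/(2b)+1/(2b)$. On the event $\|Z\|\le C\sqrt n$, only $O(\sqrt n)$ integers occur, and replacing their sum by a maximum costs $O(\log n)$. Exchanging that maximum with the expectation costs at most the square root of the sum of the variances, which is $O(n^{3/4})$. The complementary event has exponentially small probability and contributes $o(1)$. ∎

The following is a positive-temperature form of Gordon's (1985) inequality.

**Lemma A3.** *Let $f$ be a function of finitely many vectors, 1-Lipschitz in each, and let $M_j$ be $d\times d$ matrices. Let the matrices $G_j$, vectors $g_j,h_j$ and scalars $\xi_j$ be independent and standard Gaussian. For $c\ge0$,*
$$\mathbb E\log\int e^{c\,[f((G_jM_j\theta)_j)+\sum_j|M_j\theta|\xi_j]}\mathrm d\sigma\le\mathbb E\log\int e^{c\,[f((|M_j\theta|g_j)_j)+\sum_j\langle h_j,M_j\theta\rangle]}\mathrm d\sigma.$$

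*Proof.* By mollification we may take $f$ smooth. On each side, the arguments of $f$ and the added scalar form a Gaussian process indexed by $\theta$. Put
$$\delta_j=|M_j\theta||M_j\theta'|-\langle M_j\theta,M_j\theta'\rangle\ge0.$$
At $(\theta,\theta')$, the right covariance minus the left one is block diagonal. It equals $\delta_jI$ on the $j$-th argument and $-\sum_j\delta_j$ on the scalar, and it vanishes when $\theta=\theta'$.

Interpolate from left to right with weights $\sqrt{1-t}$ and $\sqrt t$. By Gaussian integration by parts, the derivative in $t$ is the expectation of
$$\frac{c^2}2\sum_j\delta_j\big(1-\langle\nabla_jf(\theta),\nabla_jf(\theta')\rangle\big).$$
Here $\theta,\theta'$ are independent draws from the interpolating Gibbs measure, and the gradients are evaluated at the interpolated process. This quantity is nonnegative. ∎

**Corollary A1.** *Let $d/n\to\alpha$, $\nu=\mathcal N(0,A^2)$ and $\mu=\mathcal N(0,B^2)$, with $A,B$ symmetric and of bounded norm. Let $w\sim\mathcal N(0,A^2+B^2)$ and $\delta(\theta)=\big||A\theta|-|B\theta|\big|$. Then*
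$$L(\mu)\le\frac1\lambda\mathbb E\log\int\exp\Big(\lambda\Big[\delta(\theta)+\frac{|\langle w,\theta\rangle|}{\sqrt n}\Big]^2\Big)\mathrm d\sigma+o(1).$$

*Proof.* Apply Lemma A2 with $U=0$, $V=D(G_1A\theta,G_2B\theta)$ and $b=2\beta$, and then Lemma A3 with $f=D$. The scalars $\xi_j$ cost $O(\sqrt n)$. Also,
$$D(|A\theta|g_1,|B\theta|g_2)\le\sqrt n\,\delta(\theta)+C\big||g_1|-\sqrt n\big|+CD(g_1,g_2),$$
and the last two terms have mean $o(\sqrt n)$. Conclude with $cu-c^2/(4\beta)\le\beta u^2$. ∎

## A2. Postponed Proofs

### A2.1. Proof of Proposition 1

Take $\rho=\sigma$ in (1). Joint convexity of $\mathrm W_2^2$ gives $L(\mu)\ge \mathrm{SW}_2^2(\mu,\nu;\sigma)$. On the line, $\mathrm W_2$ dominates the difference of the standard deviations. As functions of $\theta$, these have $L^2(\sigma)$ norms $\sqrt{v(\mu)}$ and $1$. The triangle inequality proves the first claim.

Let $\Delta$ be the difference of the batch means. Then $\mathbb E|\Delta|^2=(1+\bar v)d/n$ and $\mathrm W_2^2(\theta^*_\sharp\mu_n,\theta^*_\sharp\nu_n)\ge\langle\theta,\Delta\rangle^2$. Fix $z\in[0,1)$, and let $\rho$ be the von Mises-Fisher law with direction $\Delta/|\Delta|$ (arbitrary if $\Delta=0$) and concentration $d\sqrt z/(1-z)$. By Laplace's method, the overlap of $\theta\sim\rho$ with that direction tends to $\sqrt z$, and $\mathrm{KL}(\rho\|\sigma)/d\to-\frac12\log(1-z)$. Insert this $\rho$ in (1) and use (2). ∎

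### A2.2. Proof of Proposition 2

Expanding the product and applying the AM-GM inequality gives, for $0\le v\le1$,
$$2\beta\Lambda(v)=\sup_{0<s\le1}\;-\log\big[(1-a_1)(1-a_2)\big].\tag{A2}$$
For $v>0$, the supremum is attained at $s^2=v(1-2\beta)/(1-2\beta v)$.

Fix $s$ and set
$$a'=\frac{2\beta(1-s)}s,\qquad P=\frac{a_1X^\top X}d,\qquad M=P-\frac{a'Y^\top Y}d.$$
Lemma A1(i), with $1$ in place of $v$, gives $\beta D(X\theta,Y\theta)^2\ge\frac d2\theta^\top M\theta$.

Fix $\eta\in(0,1)$ with $2\beta(1+\eta)<1$. The event $\|XX^\top/d-I\|\le\eta$ has probability $1-o(1)$. Outside it, we bound the supremum in (1) below by $0$. On it, let $\rho$ be the law of $g/|g|$, where $g\sim\mathcal N(0,(I-M)^{-1})$.

The matrix $M(I-M)^{-1}$ has rank at most $2n$ and eigenvalues in $[-1,C]$. Hence, uniformly in $Y$, we have $g^\top Mg=O(n)$ and $d/|g|^2\to1$ in $L^2$. By data processing, $\lambda$ times the objective at $\rho$ is at least
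$$\tfrac12\mathbb E_g[g^\top Mg]-\mathrm{KL}\big(\mathcal N(0,(I-M)^{-1})\,\|\,\gamma\big)-o(n)=-\tfrac12\log\det(I-M)-o(n).$$

Next, $\det(I-M)=\det(I-P)\det(I_n+a'Y(I-P)^{-1}Y^\top/d)$, and $(I-P)^{-1}\preceq I+CX^\top X/d$. Concavity of the logarithm gives
$$\frac1n\log\det(I-M)\le\log\big(1-a_1(1-\eta)\big)+\log(1+S),$$
where
$$S=\frac{a'}{nd}\operatorname{tr}\Big[Y\Big(I+\frac{CX^\top X}d\Big)Y^\top\Big].$$
By independence, $\mathbb ES\le a'(v+o(1))(1+Cn\|\Sigma\|/d)=-a_2+o(1)$. Apply Jensen's inequality, let $n\to\infty$ and then $\eta\to0$, and use (A2). ∎

### A2.3. Proof of Proposition 3

We first compute a Gaussian integral. Here $b<1$, so $t=1$ is allowed in Lemma A1. At the maximizer of (A2), direct substitution gives $s\kappa_1(1)=v\kappa_2(1)/s$. Call this number $V$. Lemma A1(ii) gives $4\beta V<1$. By Lemma A1(i) and a change of variance, a standard Gaussian vector $g=(g_1,g_2)$ satisfies
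$$\mathbb Ee^{H(g)}=\big(\kappa_1(1)\kappa_2(1)\big)^{n/2}\,\mathbb Ee^{\beta VD(g_1,g_2)^2}=e^{\beta n\Lambda(v)+o(n)}.\tag{A3}$$
The last step uses $\mathbb ED=o(\sqrt n)$ and $\mathbb P(D>\mathbb ED+u)\le e^{-u^2/4}$, which holds because $D$ is $\sqrt2$-Lipschitz.

Now take $Z$ as in Assumption 1, so that $\lambda L(\mu)=\mathbb E\log\int e^{H(Z\theta)}\mathrm d\sigma$. Put $K=ZZ^\top/d$. The supremum in (1) is at most $2\|K\|d/n$. By Assumption 1, the event $\|K-I\|>2\eta$ therefore contributes $o(1)$ to $L$.

Given $Z$, the vector $Z\theta$ has the law of $K^{1/2}w$, where $w=\sqrt d(\theta_1,\dots,\theta_{2n})$. The density of $w$ is
$$\frac{\Gamma(d/2)}{\Gamma(d/2-n)(\pi d)^n}\Big(1-\frac{|w|^2}d\Big)_+^{d/2-n-1}\le(2\pi)^{-n}e^{-(1-(2n+2)/d)|w|^2/2}.$$
When $\|K-I\|\le2\eta$, we have $H(K^{1/2}w)\le H(w)+C\eta|w|^2$. So, for large $n$,
$$\int e^{H(Z\theta)}\mathrm d\sigma\le\mathbb Ee^{H(g)+C\eta|g|^2}.$$
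Apply Hölder's inequality with exponent $1+\sqrt\eta$ on $e^H$, use (A3) at $\beta(1+\sqrt\eta)$, and let $\eta\to0$. This proves the first claim.

For $\mu=\delta_0$, the exponent is at most $\beta|Z\theta|^2$. On the same event, $|K^{1/2}w|^2\le(1+2\eta)|w|^2$, and (A1) proves the second claim. ∎

### A2.4. Proof of Theorem 1

If $\beta<1/4$, Proposition 3 with $v=1$ gives $L(\nu)\to0$. Proposition 1 then gives $v(\mu)\to1$ along minimizing sequences.

Let $1/4\le\beta<1/2$. Letting $v\uparrow v_\star$ in Proposition 3 gives $\limsup\inf L\le\Lambda(v_\star)<\infty$. Since $d/n\to\infty$, Proposition 1 forces $\limsup\bar v(\mu)\le v_\star$ along a minimizing sequence. In particular, $\frac1d\int|y|^2\mathrm d\mu=v(\mu)+o(1)$. By Proposition 2, any limit point $v\le v_\star$ of $v(\mu)$ satisfies $\Lambda(v)\le\Lambda(v_\star)$. Hence $v=v_\star$ and $\inf L\to\Lambda(v_\star)$.

If $\beta\ge1/2$, then $\ell$ is strictly increasing on $[0,\infty)$. Propositions 1 and 3 give $\frac nd\inf L\to\ell(0)$ and $v(\mu)\to0$.

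Finally, $\ell(1)>0$ for $\beta>1/4$, so $L(\nu)\to\infty$ by Proposition 1. ∎

### A2.5. Proof of Proposition 4 for a Non-Flat Spectrum

Let $q=1-1/(4\beta)$ and $m_1=1$. For small $\varepsilon>0$, take $\mu=\mathcal N(0,\Sigma')$, where
$$\Sigma'=\Sigma-\varepsilon(a\Sigma-\Sigma^2),\qquad a=\frac{qm_3+(1-q)m_2}{qm_2+1-q}.$$
Then $v(\mu)\to v=1-\varepsilon(a-m_2)$, and $a>m_2$ because $m_3>m_2^2$.

In Corollary A1 we have $\delta\le\varepsilon\varphi$, where
$$\varphi(\theta)=\frac{|\theta^\top(a\Sigma-\Sigma^2)\theta|}{|\Sigma^{1/2}\theta|},$$
with $\varphi=0$ on $\ker\Sigma$. This function is bounded by $C$ and $C$-Lipschitz, because it equals $|y^\top(aI-\Sigma)y|/|y|$ at $y=\Sigma^{1/2}\theta$.

With probability tending to one, $|w|^2/n=\alpha(1+v)+o(1)$, and $\hat w=w/|w|$ satisfies $\hat w^\top\Sigma^k\hat w=m_{k+1}+O(\varepsilon)+o(1)$ for $k=1,2$. The complementary event is negligible by uniform integrability of $|w|^2/n$.

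Write $\theta=\pm\sqrt z\,\hat w+\sqrt{1-z}\,u$, with $u$ uniform on the unit sphere of $\hat w^\perp$. In probability over $u$, and uniformly in $z$,
$$\theta^\top\Sigma^k\theta=zm_{k+1}+(1-z)m_k+O(\varepsilon)+o(1).$$
The choice of $a$ makes the leading term in the numerator of $\varphi$ vanish at $z=q$, while $zm_2+1-z\ge1$. Hence $\mathbb E_u\varphi\le C|z-q|+C\varepsilon+o(1)$.

The squared bracket in Corollary A1 is at most $z|w|^2/n+C\varepsilon\varphi$. Spherical concentration gives
$$\lambda^{-1}\log\mathbb E_ue^{C\lambda\varepsilon\varphi}\le C\varepsilon\,\mathbb E_u\varphi+C\varepsilon^2.$$
Integrating over $z$, we obtain
$$\limsup L(\mu)\le\max_{0\le z<1}\Big\{\alpha(1+v)z+\frac\alpha{2\beta}\log(1-z)+C\varepsilon|z-q|\Big\}+C\varepsilon^2.$$
The first two terms form a strongly concave function, whose maximum $\alpha\ell(v)$ is attained at $q+O(\varepsilon)$. The right side is therefore $\alpha\ell(v)+O(\varepsilon^2)$. ∎

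### A2.6. Proof of Proposition 4 for White Data

Here $b>1$ and $Z$ is a $2n\times d$ standard Gaussian matrix. We must bound
$$F=\mathbb E\log\int e^{H(Z\theta)}\mathrm d\sigma=\beta nL\big(\mathcal N(0,vI)\big).$$

Let $\mathcal O\subset\mathbb R^{2n}$ consist of all pairs of permutations of $\zeta$. For $0<\tau<1/b$, define
$$K_\tau(y)=\min_{\eta\in\mathbb R^{2n}}\log\mathbb E_{z\sim\gamma}\,e^{H(y+\sqrt\tau z)-\langle\eta,z\rangle}.$$
The function being minimized is strictly convex, and it is at least $|\eta|^2/2$ because $H\ge0$. Comparing with $\eta=0$ and using $H\le\frac b2|\cdot|^2$, we find that its minimizer $\eta(y)$ satisfies
$$|\eta(y)|^2/2\le K_\tau(y)\le C(n+|y|^2),\tag{A4}$$
as long as $b\tau$ stays away from $1$.

**Lemma A4.** *Let $\tau$ stay in a compact subset of $(0,1/b)$, let $q=1-\tau$, and assume $\operatorname{dist}(y,\sqrt q\,\mathcal O)^2\le qd+o(n)$. Then*
$$\alpha\log\tau+\frac2nK_\tau(y)\le\alpha J(b)+\frac{b^2(1-v)^2}{4v}+o(1).$$

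*Proof.* Passing to a subsequence, we may assume that $\tau$ converges. The parameters below are chosen for its limit.

*Choice of parameters.* For $s\in(0,1]$, let $t=t(s)$ minimize
$$\Theta(t)=\frac\alpha t+\sum_ja_j\kappa_j(t)\quad\text{over }(0,1/b].$$
We have $t^2\Theta'(t)=\sum_j(\kappa_j(t)-1)^2-\alpha$. This is strictly increasing in $t$ when $s<1$ and equals $-\alpha$ when $s=1$. So $t(s)$ is unique and continuous.

Put $V_j=q\kappa_j(t)^2+\tau\kappa_j(\tau)$. At $s=1$, we have $s^2V_1-vV_2=1-v\ge0$. As $s\to0$, $V_1$ stays bounded and $V_2\ge\tau\kappa_2(\tau)\ge s/C$, so this difference becomes negative. We fix $s$ such that
$$sV_1=vV_2/s.\tag{A5}$$

*An entropy formula.* Let $Q$ be the law proportional to $e^{H(y+\sqrt\tau z)-\langle\eta(y),z\rangle}\gamma(\mathrm dz)$. By optimality of $\eta(y)$, it is centered. Thus
$$K_\tau(y)=\mathbb E_QH(y+\sqrt\tau z)-\mathrm{KL}(Q\|\gamma).$$
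Since $K_\tau\ge0$, Talagrand's inequality gives
$$\mathrm{KL}(Q\|\gamma)\le\frac b2|y|^2+\frac{b\tau}2\Big(\sqrt{2n}+\sqrt{2\,\mathrm{KL}(Q\|\gamma)}\Big)^2.$$
As $b\tau$ stays below $1$, both $\mathrm{KL}(Q\|\gamma)$ and $\mathbb E_Q|z|^2$ are $O(n)$.

Let $\gamma'$ be the centered Gaussian law with covariance $\kappa_j(\tau)I$ on block $j$. Lemma A1(i) yields
$$K_\tau(y)=\frac12\sum_ja_j|y_j|^2+\frac n2\sum_j\log\kappa_j(\tau)+\mathbb E_QR(y+\sqrt\tau z)-\mathrm{KL}(Q\|\gamma').\tag{A6}$$

*The remainder.* Talagrand's inequality couples $z\sim Q$ with $z'\sim\gamma'$ so that
$$\sum_j\frac{\mathbb E|z_j-z_j'|^2}{\kappa_j(\tau)}\le2\,\mathrm{KL}(Q\|\gamma').$$
Let $\sqrt q(\zeta_1,\zeta_2)$ be a point of $\sqrt q\,\mathcal O$ nearest to $y$, and put $y_j^*=\kappa_j(t)\sqrt q\,\zeta_j$. Write $y+\sqrt\tau z=y^\circ+f$, where
$$y^\circ=y^*+\sqrt\tau z',\qquad f=y-y^*+\sqrt\tau(z-z').$$

The law of $D(y_j^\circ,\sqrt{V_j}\,\zeta)$ does not depend on the ordering of $\zeta_j$. If we order $\zeta_j$ like an independent Gaussian vector, then $y_j^\circ$ lies within $o(\sqrt n)$, in $L^2$, of a vector with law $\mathcal N(0,V_jI)$. So $\mathbb ED(y_j^\circ,\sqrt{V_j}\,\zeta)^2=o(n)$, and (A5) gives $\mathbb ER(y^\circ)=o(n)$.

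We now apply Lemma A1(iii). We have $\mathbb E|f|^2=O(n)$, the vector $z-z'$ is centered, and $T_j$ dominates both $t\kappa_j(t)$ and $\tau\kappa_j(\tau)$. Therefore
$$\mathbb E_QR(y+\sqrt\tau z)\le\sum_j\frac{|y_j-y_j^*|^2}{2t\kappa_j(t)}+\mathrm{KL}(Q\|\gamma')+o(n).$$
The entropy cancels in (A6). Completing the square gives
$$\frac{a_j|y_j|^2}2+\frac{|y_j-y_j^*|^2}{2t\kappa_j(t)}=\frac{|y_j-\sqrt q\,\zeta_j|^2}{2t}+\frac{qn}2a_j\kappa_j(t).$$
Hence the left side of the lemma is at most $\Phi(\tau)+o(1)$, where
$$\Phi(u)=\alpha\log u+\sum_j\log\kappa_j(u)+(1-u)\Theta(t).$$

*Optimization.* With $s$ and $t$ fixed, $\Phi'(u)=\Theta(u)-\Theta(t)\ge0$ on $(0,1/b]$. Using $\Theta(t)\le\Theta(1/b)$ and Lemma A1(ii), we get
$$
\begin{aligned}
\Phi(\tau)\le\Phi(1/b)&\le\alpha J(b)+\log\big[(1+x)(1-vx)\big]+(b-1)(1-v)x\\
&\le\alpha J(b)+b(1-v)x-vx^2.
\end{aligned}
$$
Maximizing over $x$ proves the lemma. ∎

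It remains to bound $F$ in terms of $K_\tau$. Fix $b<b_1<b_2$. Since $F$ is deterministic, it suffices to argue on an event of positive probability. We include in this event the bound $\|Z\|\le C\sqrt n$.

**Step 1: slices with a large mean.** Let $e=(\mathbf 1,-\sqrt v\,\mathbf 1)/\sqrt{n(1+v)}$. Separating the means in $D$ gives
$$H(y)=H_0(y)+\tfrac b2\langle e,y\rangle^2,$$
where $H_0$ is $H$ evaluated at the centered blocks. The vector $h=Z^\top e$ is standard Gaussian and independent of the field $H_0(Z\theta)$.

For $r\ge0$, let
$$G(r)=\mathbb E\log\int e^{H_0(Z\theta)+\sqrt r\langle h,\theta\rangle}\mathrm d\sigma.$$
Let $\rho_r$ be the corresponding Gibbs measure and $\bar\theta_r$ its mean. Integration by parts gives $G'(r)=\frac12(1-\mathbb E|\bar\theta_r|^2)$.

Choose $r\ge0$ to maximize $G(r)-r/(2b_2)$. Since $G(r)\le G(0)+\sqrt{rd}$, we have $r=O(n)$. The right derivative at the maximum is nonpositive, so $\mathbb E(1-|\bar\theta_r|^2)\le1/b_2$. By Markov's inequality, with probability at least $1-b_1/b_2$,
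$$|\bar\theta_r|^2\ge1-1/b_1.$$

Lemma A2 gives $F\le G(r)-r/(2b_2)+o(n)$. With probability tending to one, the logarithm of the normalizing constant of $\rho_r$ is $G(r)+o(n)$, and $|h|^2\le2d$. Since $\sqrt r\,u-r/(2b_2)\le b_2u^2/2$, it follows that
$$\frac{\mathrm d\rho_r}{\mathrm d\sigma}(\theta)\le\exp\big(H(Z\theta)-F+(b_2-b)d+o(n)\big).\tag{A7}$$

**Step 2: a small covariance.** We reduce the covariance by a linear tilt, an idea used with random tilts by Eldan (2020). Let $\Psi(p)=\log\int e^{\langle p,\theta\rangle}\mathrm d\rho_r$, and let $p$ maximize $\Psi(p)-|p|^2/(2\sqrt n)$. Let $\rho$ be the tilt of $\rho_r$ by $p$, and $m$ its mean. The optimality conditions give
$$m=p/\sqrt n,\qquad\operatorname{Cov}(\rho)\preceq I/\sqrt n.$$
Testing at $\sqrt n\,\bar\theta_r$ shows that the maximum is at least $\sqrt n|\bar\theta_r|^2/2$. Convexity gives $\Psi(p)\le\langle p,m\rangle$, so the maximum is at most $\sqrt n|m|^2/2$. Thus $|m|^2\ge1-1/b_1$. Since $|p|\le\sqrt n$, the bound (A7) also holds for $\rho$.

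**Step 3: orthogonal replicas.** This step adapts the method of Subag (2018). Fix $\varepsilon\in(0,1/2)$, an integer $k$, and an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^d$ points. Choose a net point $\omega$ within $\varepsilon$ of $m/|m|$, and $\tau\in\{1/n,\dots,1\}$ within $1/n$ of $1-|m|^2$. Put $q=1-\tau$ and $\delta_n=n^{-1/8}$.

Draw $\theta^1,\dots,\theta^k$ independently from $\rho$, and let $u^i$ be the projection of $\theta^i-m$ on $\omega^\perp$. The variables $\langle\omega,\theta^i-m\rangle$, $\langle m,\theta^i-m\rangle$ and $\langle\theta^i-m,\theta^{i'}-m\rangle$, for $i\ne i'$, have second moments at most $n^{-1/2}$. So, for large $n$, there is a set $\mathcal E$ of $\rho^{\otimes k}$-measure at least $1/2$ on which $|\langle\omega,\theta^i-m\rangle|\le\delta_n$ for all $i$, and $(u^i)$ belongs to
$$\mathcal U_{\omega,\tau}=\Big\{(u^i)\in(\omega^\perp)^k:\ \max_{i,i'}\big|\langle u^i,u^{i'}\rangle-\tau\mathbf 1_{i=i'}\big|\le\delta_n\Big\}.$$

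On $\mathcal E$, each $\langle\omega,\theta^i\rangle$ is bounded below by a positive constant. So $\theta^i\mapsto u^i$ is injective, with Jacobian bounded below. Write $\mathrm{Av}$ for the Lebesgue average over $\mathcal U_{\omega,\tau}$. Since $|u^i|^2\le\tau+\delta_n$, every $\phi\ge0$ satisfies
$$\int_{\mathcal E}\phi(u^1,\dots,u^k)\,\mathrm d\sigma^{\otimes k}\le C^k(\tau+\delta_n)^{k(d-1)/2}\,\mathrm{Av}\,\phi.\tag{A8}$$
Take $\phi=1$ and use (A7), $F\ge0$ and $H(Z\theta)\le Cn$. This shows that $\tau\ge\tau_0$ for a constant $\tau_0>0$.

Let $(w^i)$ be the Gram-Schmidt orthonormalization of $(u^i)$, and set $y=\sqrt q\,Z\omega$. On $\mathcal E$, we have $|\theta^i-\sqrt q\,\omega-\sqrt\tau w^i|\le\varepsilon+o(1)$. Also, $|\sum_iw^i|=\sqrt k$, so (A4) gives $|\sum_i\langle\eta(y),Zw^i\rangle|\le Cn\sqrt k$. Therefore
$$\sum_iH(Z\theta^i)\le S+kK_\tau(y)+Cn(k\varepsilon+\sqrt k)+o(n),\tag{A9}$$
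where
$$S=\sum_i\Big[H(y+\sqrt\tau Zw^i)-\langle\eta(y),Zw^i\rangle-K_\tau(y)\Big].$$

For fixed $\omega$, $\tau$ and $(u^i)$, the vectors $Zw^i$ are independent standard Gaussians given $Z\omega$. Hence $\mathbb E\,\mathrm{Av}\,e^S=1$. By Markov's inequality and a union bound, with probability tending to one, $\mathrm{Av}\,e^S\le n^2(3/\varepsilon)^d$ for all net points $\omega$ and all grid points $\tau\in[\tau_0,1/b_1+1/n]$. Combining this with $\rho^{\otimes k}(\mathcal E)\ge1/2$ and (A7)–(A9) gives
$$F\le\frac d2\log\tau+K_\tau(y)+(b_2-b)d+Cn\Big(\varepsilon+\frac1{\sqrt k}+\frac{\log(3/\varepsilon)}k\Big)+o(n),\tag{A10}$$
where $C$ does not depend on $k$ or $\varepsilon$.

**Step 4: conclusion.** Apply Lemma A3 with one block, $M_1=I$ and $f=\operatorname{dist}(\cdot,\mathcal O)$. Dividing by $c$ and letting $c\to\infty$ gives
$$\mathbb E\max_{\omega\in\mathbb S^{d-1}}\operatorname{dist}(Z\omega,\mathcal O)\le\sqrt d+o(\sqrt n).$$
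By Gaussian concentration, the same bound holds with probability tending to one. So Lemma A4 applies to the point $y$ in (A10). Let $n\to\infty$, $k\to\infty$, $\varepsilon\to0$ and $b_2\downarrow b$, in this order. We obtain
$$\limsup\frac{2F}n\le\alpha J(b)+\frac{b^2(1-v)^2}{4v}.$$
Dividing by $2\beta$ gives (3). ∎

### A2.7. Proof of Theorem 2

Apply Corollary A1 with $A=B=\Sigma^{1/2}$. Then $\delta=0$ and $|w|^2/d\to2$ in $L^1$, so (A1) gives $\limsup L(\nu)\le\alpha\ell(1)$. Proposition 1 gives the matching lower bound.

If $\beta\le1/4$, then $\ell(1)=0$, and (a) follows from the first claim of Proposition 1.

If $\beta>1/4$, then $\ell'(1)=1-1/(4\beta)>0$. For $v$ close enough to $1$, Proposition 4 therefore gives $\limsup\inf L\le\alpha\ell(v_1)$ for some $v_1<1$ with $2\beta(1+v_1)>1$. Since $\ell$ is strictly increasing on $[v_1,\infty)$, Proposition 1 gives (b). ∎

### A2.8. Proof of Proposition 5

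Fix $\theta$. Suppose that the projected data have law $\mathcal N(0,s^2)$ and the projected generator has law $\mathcal N(m,s'^2)$. Two independent sorted standard Gaussian vectors have expected inner product $n(1-e_n/2)$. So the expected batch cost along $\theta$ is
$$m^2+s^2+s'^2-2ss'(1-e_n/2).$$
It is smallest at $m=0$ and $s'=(1-e_n/2)s$. The stated generator attains this minimum in every direction, hence for every $\rho$.

Taking $m=0$ and $s'=s$ gives $L_\rho(\nu)\le\|\Sigma\|e_n$. Joint convexity of $\mathrm W_2^2$ gives $\mathrm{SW}_2^2(\mu,\nu;\rho)\le L_\rho(\mu)$, which proves the second claim. ∎
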